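# The Price of Independence in Expected Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected error analysis (Scheffer & Joachims, 1999) predicts the generalization error of an error minimizing learner from the distribution of error rates in a finite model $H$. It treats the empirical errors as independent, as they would be if each hypothesis had a private sample of size $m$. We ask how many examples a learner needs in order to make this prediction come true. Private samples take $m|H|$ examples. We show that, for every binary model that is closed under exchange of the class labels, the answer is of order $m\min\{m,\ln|H|\}$. In particular, $O(m^2)$ examples suffice however large the model is. A simple subsampling learner reproduces the predicted distribution of the returned hypothesis to any fixed accuracy, on every learning problem. When the error rates are bounded away from zero and one, a second learner reproduces it *exactly* with an expected sample size of the same order. Conversely, every learner whose expected error never exceeds the prediction needs this many examples. Nothing is assumed about the dependence between hypotheses.

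## 1 Introduction

A learner that minimizes the empirical error within a *model* (a set of hypotheses) favors hypotheses that were lucky on the sample. In order to choose between models, one has to quantify this effect. Scheffer and Joachims (1999) do so with a formula whose only inputs are the sample size $m$, the model size $|H|$, and the distribution of true error rates in $H$. Their derivation assumes that the empirical errors of distinct hypotheses are independent, given the true error rates.

As they point out, errors that are measured on a common sample are dependent. Two decision trees that differ in one small leaf, for instance, have almost equal empirical errors. The usual responses are to accept the formula as an approximation, or to replace it by an upper bound that needs no independence (Langford & McAllester, 2004).

We study a third possibility, which is to keep the formula and change the learner. The formula is exact for a learner that tests each hypothesis on $m$ fresh examples. For the Boolean functions of $i$ attributes, however, that learner consumes $m2^{2^i}$ examples. Can a learner behave in the same way with a sample of reasonable size? The least sample size at which this is possible measures how much the independence assumption takes for granted. We determine it up to constant factors.

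**Scope of this paper.** In Section 3, we give two learners that realize the prediction, one approximately and one exactly. The first also leads to a model selection algorithm with a guarantee that does not deteriorate as the models grow. In Section 4, we give matching lower bounds. Section 5 discusses earlier work and limitations. The proofs are in the appendices.

## 2 Preliminaries

**Examples and errors.** Examples $(x,y)$ are drawn independently from an unknown distribution $D$. The model $H$ contains $n\ge2$ hypotheses. We identify an example with its loss vector $z\in\{0,1\}^H$, where $z_h=1$ iff $h(x)\ne y$. The vector of true error rates is $\theta=\mathbf E z$. The empirical error of $h$ on a sample $S$ is $E_S(h)$, and $S^{-i}$ is $S$ without its $i$th example.

**Balanced models.** A model is *$\alpha$-balanced* if each possible example is classified correctly by at least $\alpha n$ hypotheses. A model that is closed under permutations of $k$ class labels is $\frac1k$-balanced. We call it *symmetric* when $k=2$. Boolean functions over a set of attributes, and binary decision trees or lists with freely chosen class labels, form symmetric models.

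**The prediction.** Fix $m\ge1$. For $p\in[0,1]^H$, let the counts $K_h$ be independent and binomial with parameters $m$ and $p_h$. Define the *scores* $X_h=K_h+U_h$, where the $U_h$ are independent and uniform on $[0,1)$. The hypothesis with the least score *wins*, so that ties between counts are broken uniformly. Let $q_h(p)$ be the chance that $h$ wins. Under the independence assumption, the returned hypothesis has distribution $q(\theta)$, and its expected error is
$$\mathcal E(\theta)=\sum_h q_h(\theta)\,\theta_h .$$
This is the quantity evaluated by Theorem 1 of Scheffer and Joachims (1999).

**Learners.** A learner draws examples one at a time, may randomize, and returns a member of $H$ after $T$ examples. The number $T$ may be random.

**Notation.** Throughout,
$$M=m\min\{m,\ln n\}.$$
We write $f_h$ for the density of $X_h$ and $G_h(t)=P(X_h>t)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

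## 3 Making the Prediction Come True

A small sample cannot reproduce all $n$ independent counts. If many hypotheses have the same error rate, their counts reveal this rate more precisely than the sample does. But a learner only has to reproduce the identity of the winner. We will see that its distribution is sensitive only to the few hypotheses that come close to winning.

### 3.1 The subsampling learner

Given a sample $S$ of size $N\ge m$, the *subsampling learner* draws a uniformly random subset of $m$ examples for each hypothesis, independently. It counts the errors of each hypothesis on that hypothesis' own subset and returns one with the least count, breaking ties uniformly. Let $Q_h(S)$ be the chance that it returns $h$, given $S$, and let
$$\hat{\mathcal E}(S)=\sum_h Q_h(S)E_S(h).$$

When $n$ is large, every example is reused by very many hypotheses. The next theorem shows that the effect of this reuse stays bounded.

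**Theorem 1 (Approximate Realization).** *Let $H$ be $\alpha$-balanced. For every $D$ and every $N\ge m$,*
$$\big\|\mathbf E\,Q(S)-q(\theta)\big\|_1\le \frac{CM}{\alpha^2N},\qquad \mathbf E\big(\hat{\mathcal E}(S)-\mathcal E(\theta)\big)^2\le \frac{CM}{\alpha^2N}. \tag{1}$$
*In particular, the expected error of the subsampling learner differs from $\mathcal E(\theta)$ by at most $CM/(\alpha^2N)$.*

The proof is in Appendix A. It does not use uniform convergence. Indeed, the theorem is informative even when $H$ shatters the sample, since $M\le m^2$.

### 3.2 A model selection algorithm

The estimate $\hat{\mathcal E}(S)$ depends on the sample only through the distribution of empirical error rates in $H$. It is the formula of Scheffer and Joachims applied to that distribution, with hypergeometric in place of binomial counts. It can therefore be evaluated without invoking the learner.

Given $k$ symmetric models, we may select the one with the least $\hat{\mathcal E}(S)$. Its prediction exceeds the best of the $k$ predictions by at most twice the largest estimation error. By Equation 1, this excess is $O(m\sqrt{k/N})$ in expectation, regardless of the model sizes. The main difference from the original algorithm is that the sample size $m$ in the formula is smaller than the actual sample size $N$.

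### 3.3 Exact realization

Theorem 1 uses $O(M/\varepsilon)$ examples for accuracy $\varepsilon$. If the sample size may be random, the dependence on $\varepsilon$ can be removed.

**Theorem 2 (Exact Realization).** *Let $0<\eta<\frac12$. For every finite model and every $m$, there is a learner with $\mathbf E\,T\le C_\eta M$ that returns each $h$ with probability exactly $q_h(\theta)$ whenever all true error rates lie in $[\eta,1-\eta]$. Its expected error is then exactly $\mathcal E(\theta)$. The constant $C_\eta$ depends on $\eta$ only.*

The condition holds, for example, when binary labels are flipped at random with probability $\eta$. The model need not be balanced.

The proof is in Appendix B. The difficulty lies with poor hypotheses. Their chance $q_h$ can be exponentially small, and it can change by a constant factor when the error rates move by $1/m$. Treating every hypothesis at that resolution would cost $m^2$ examples, even in a small model. We show that $h$ only calls for about $m\min\{m,\ln(n/q_h)\}$ examples. We then construct a learner whose cost is of the order of the average of this number under $q$.

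## 4 What Does Independence Cost?

The next result shows that the order $M$ cannot be improved for *any* symmetric model. This remains true if the learner is allowed to do better than predicted.

**Theorem 3 (Lower Bounds).**

*(a) For every symmetric model and every $m$, there are two distributions with all error rates in $[\frac14,\frac34]$ such that the following holds. Suppose that, on both, a learner has expected error at most $\mathcal E(\theta)$, or its output distribution is within $1/400$ of $q(\theta)$ in $\|\cdot\|_1$. Then $\mathbf E\,T\ge cM$ on these distributions.*

*(b) For every $m$, there is a symmetric model for which estimating $\mathcal E(\theta)$ with mean squared error at most $c$, for all $D$, requires an expected sample size of at least $cm^2$.*

The proof is in Appendix C.

Theorems 1–3 show that independence costs a factor of $\Theta(\min\{m,\ln|H|\})$ in sample size. For Boolean functions of $i$ attributes, the factor is $\Theta(\min\{m,2^i\})$, whereas private samples cost a factor of $2^{2^i}$. The price grows with the description length of the hypotheses until that length reaches $m$, and then stays constant.

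Part (b) concerns a point that Section 3.3 of Scheffer and Joachims (1999) leaves open, namely how errors in the estimated distribution of error rates affect the prediction. In the worst case, no method can evaluate the prediction for sample size $m$ to a small constant accuracy from $O(m)$ examples. The necessary and sufficient order is $m^2$.

## 5 Discussion and Related Work

### 5.1 Known approaches

**Distributions of error rates.** For large models, the prediction corresponds to the annealed approximation of statistical physics (Seung *et al.*, 1992). Haussler *et al.* (1996) derive rigorous bounds from the distribution of true error rates. Langford and McAllester (2004) derive bounds from the empirical distribution and present them as a foundation for expected error analysis. These results bound the error of an ordinary error minimizer. They do not provide a learner that attains the predicted error or the predicted distribution. We know of no earlier treatment of that question.

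**Subsampling.** Subsampling is a classical statistical device (Politis & Romano, 1994), and Blanc (2023) shows that it permits a sample to be reused for many queries. Theorem 1 places no limit on the number of subsamples, because only the winner is reported. The integration by parts in our Lemma 1 is the one behind the hazard rate formula for Fisher information of Efron and Johnstone (1990).

**Exact simulation.** Theorem 2 belongs to the theory of Bernoulli factories (Keane & O'Brien, 1994). The use of increasing lower approximations is due to Nacu and Peres (2005), and its formulation by reverse-time martingales to Łatuszyński *et al.* (2011). Holtz *et al.* (2011) accelerate such approximations by bias correction. Appendix B uses all three ideas.

For many coins, Paes Leme and Schneider (2023) characterize the functions that can be simulated. Dughmi *et al.* (2017) sample exactly from exponential weights with parameter $\lambda$, using $O(\lambda^4n^2\log(\lambda n))$ tosses. In our problem, existence is obvious and the issue is the cost when one example supplies $n$ dependent tosses. The new ingredients are a derivative bound for $q$ that is uniform in the model (Lemma 2), and a lower approximation that gives each hypothesis its own scale.

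### 5.2 Limitations and future work

Our results concern sample size. We do not claim that the learners are computationally efficient, and we have not optimized the constants. The theorems do not say that ordinary error minimization obeys the prediction.

Theorem 3(a) does not exclude cheaper learners that only come within a fixed additive distance of the predicted error. We also do not know whether exact realization with $O(M)$ examples is possible for balanced models whose error rates may approach zero or one.

Some condition like balance or noise is necessary, however. Take one instance and three labels. Let half of the hypotheses predict label 1 and the other half label 2. Let the true label be 3, except that with probability $1/(mn)$ it is a fixed but unknown $j\in\{1,2\}$. With private samples, the half that predicts $j$ wins with probability at least $1-\frac12e^{-1/2}>0.69$. A learner sees the rare label with probability at most $\mathbf E\,T/(mn)$, so it needs $\Omega(mn)$ examples to do the same.

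### 5.3 Concluding remarks

The prediction of expected error analysis describes a learner that can be run on one shared sample, although the assumption behind it fails for such a sample. For symmetric models, the sample has to be larger than the one in the formula by a factor of order $\min\{m,\ln|H|\}$.

## A Proof of Theorem 1

We first bound the effect of a perturbation of the scores on the winner.

**Lemma 1.** *Let the scores $X_g$ be independent, with piecewise constant densities $f_g$ on $[0,m+1]$. Let $\epsilon_g$ be bounded functions with $\mathbf E\,\epsilon_g(X_g)=0$ and $\epsilon_g(X_g)\ge-1$. Put $\bar\epsilon_g(t)=\mathbf E[\epsilon_g(X_g)\mid X_g>t]$, or $0$ where $G_g(t)=0$.*

*For $s\in[0,1]$, let $r(s)$ be the distribution of the winner under the densities $f_g(1+s\epsilon_g)$, whose survival functions are $G_g^s=G_g(1+s\bar\epsilon_g)$. Suppose that $w_g^s:=\prod_{h\ne g}G_h^s\le w_g$ for all $s$, and let*
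$$I=\sum_g\int w_gf_g(\epsilon_g-\bar\epsilon_g)^2\,dt .$$
*Then $\|r(1)-r(0)\|_1\le2\sqrt I$ and $\|r(1)-r(0)-r'(0)\|_1\le2I$.*

**Proof.** Let $s<1$. The joint density of the winner $h$ and its score $t$ is $\pi_s=f_h(1+s\epsilon_h)\prod_{g\ne h}G_g^s$. At the point $(h,t)$, put $\beta_h=\epsilon_h/(1+s\epsilon_h)$ and $\beta_g=\bar\epsilon_g/(1+s\bar\epsilon_g)$ for $g\neq h$. Since $\pi_s$ is a product of affine functions of $s$,
$$\partial_s\pi_s=\pi_s\sum_g\beta_g,\qquad \partial_s^2\pi_s=\pi_s\Big[\Big(\sum_g\beta_g\Big)^2-\sum_g\beta_g^2\Big].$$
The total mass is constant, so $(\sum\beta_g)^2$ and $\sum\beta_g^2$ have the same expectation $J$ under $\pi_s$. Hence $\|r'(s)\|_1\le\sqrt J$ and $\|r''(s)\|_1\le2J$.

Distinguishing whether or not $g$ wins, and using $1+s\epsilon_g\ge1-s$ and $1+s\bar\epsilon_g\ge1-s$, we get
$$(1-s)\,\mathbf E_{\pi_s}\beta_g^2\le\int w_g^sf_g\epsilon_g^2\,dt+\int\Big(-\frac{dw_g^s}{dt}\Big)G_g\bar\epsilon_g^2\,dt .$$
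The function $G_g\bar\epsilon_g^2$ vanishes at $0$ and at $m+1$, and
$$\frac d{dt}\big(G_g\bar\epsilon_g^2\big)=f_g(\bar\epsilon_g^2-2\epsilon_g\bar\epsilon_g). \tag{2}$$
Integration by parts turns the right-hand side into $\int w_g^sf_g(\epsilon_g-\bar\epsilon_g)^2$. Thus $J\le I/(1-s)$. The claims follow by integrating $r'(s)$ and $(1-s)r''(s)$ over $[0,1]$. ∎

**Step 1: Removing one example.** Let $b=\alpha/2$ and fix a sample $S=(z_1,\dots,z_N)$ with $N\ge2m/b$. In Steps 1–3, all randomness comes from the subsets and the tie-breaking. The counts $K_g$ are therefore independent and hypergeometric, and $f_g,G_g$ refer to the corresponding scores. Write
$$p_g=E_S(g),\quad a_g=1-p_g,\quad v_g=p_ga_g,\quad Y_g=m-K_g,\quad d_g(t)=\lfloor t\rfloor-mp_g .$$

Removing example $i$ amounts to conditioning each subset on avoiding $i$. Given $K_g$, the subset of $g$ avoids $i$ with probability $1-K_g/(Np_g)$ if $z_{ig}=1$, and with probability $1-Y_g/(Na_g)$ otherwise. After division by $1-m/N$, we see that $f_g$ is multiplied by $1+\epsilon_{ig}$, where
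$$\epsilon_{ig}(t)=-\frac{(z_{ig}-p_g)\,d_g(t)}{v_g(N-m)}. \tag{3}$$
If $v_g=0$, then $\epsilon_{ig}=0$, and we omit such $g$ from the sums below.

Lemma 1 applies with $r(0)=Q(S)$ and $r(1)=Q(S^{-i})$. Since $r'(0)$ is linear in the perturbations and $\sum_i\epsilon_{ig}=0$, the terms $r'(0)$ average to zero over $i$.

**Step 2: Weights that do not depend on $i$.** Let $\mathcal G=\{g:a_g\ge b\}$. By balance, the average of the $a_g$ is at least $2b$, so $|\mathcal G|\ge bn$.

Let $g\in\mathcal G$. From $1+\epsilon_{ig}\le N/(N-m)\le2$ we get $G_g^s\le2G_g$. We also have $1-G_g^s\ge(1-G_g)/2$. For $z_{ig}=0$, this holds because $1+\epsilon_{ig}\ge1-m/(Nb)\ge\frac12$. For $z_{ig}=1$, it holds because $\epsilon_{ig}$ is nonincreasing with mean zero. Hence
$$G_g^s\le\min\{2G_g,(1+G_g)/2\}\le G_g^{1/3}.$$
By concavity, the last inequality only has to be checked at $G_g=0,\frac13,1$. We may therefore use the nonincreasing weights $w_g=\prod_{h\in\mathcal G\setminus\{g\}}G_h^{1/3}$ for every $i$.

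Let $\mathbf E^+$ denote expectation when the law of $X_g$ is reweighted by $Y_g/(ma_g)$. This is the law of $X_g$ given that the first example drawn for $g$ is classified correctly. We claim that
$$\sum_g\mathbf E\,w_g(X_g)\le W,\qquad\sum_g\mathbf E^+w_g(X_g)\le W,\qquad W:=6/b^2. \tag{4}$$
The members of $\mathcal G$ contribute to the first sum at most
$$\sum_{g\in\mathcal G}\int w_gf_gG_g^{-2/3}\,dt\le-3\int\frac d{dt}\prod_{g\in\mathcal G}G_g^{1/3}\,dt=3 .$$
They contribute at most $3/b$ to the second, because their reweighting factor is at most $1/b$.

Now let $g\notin\mathcal G$, and let $g_0$ have the least accuracy in $\mathcal G$. Hypergeometric counts are stochastically monotone in the error rate. Hence $w_g\le G_{g_0}^{|\mathcal G|/3}$, and $X_g$ is stochastically larger than $X_{g_0}$, both with and without reweighting. As $G_{g_0}(X_{g_0})$ is uniform, we get $\mathbf E\,w_g(X_g)\le3/(bn)$ and $\mathbf E^+w_g(X_g)\le3/(b^2n)$. This proves Equation 4.

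**Step 3: Bounding $I$.** Let $I_i$ be the quantity of Lemma 1 for example $i$, and let $\bar d_g(t)=\mathbf E[d_g(X_g)\mid X_g>t]$. We suppress the argument $X_g$. The average of $(z_{ig}-p_g)^2$ over $i$ is $v_g$, so Equation 3 gives
$$\frac1N\sum_iI_i\le\frac{2}{(N-m)^2}\sum_g\frac1{v_g}\mathbf E\Big[w_g\big(\bar d_g^2+(d_g)_+^2+(d_g)_-^2\big)\Big]. \tag{5}$$

Integrating Equation 2 with $d_g$ in place of $\epsilon_g$ yields $\mathbf E(d_g-\bar d_g)^2=\mathbf E\,d_g^2\le mv_g$. Hence $\mathbf E\,\bar d_g^2\le4mv_g$. On the support of $X_g$, the function $\bar d_g$ is nonnegative and nondecreasing. So $\bar d_g^2+(d_g)_+^2$ is nondecreasing, and its covariance with $w_g$ is at most zero. By Equation 4, these two terms contribute at most $5mW$ to the sum over $g$.

For the third term, use $1/v_g=1/p_g+1/a_g$ to write
$$\frac{\mathbf E[w_g(d_g)_-^2]}{v_g}=m\,\mathbf E[w_g\xi_g]+m\,\mathbf E^+[w_g\zeta_g],\qquad \xi_g=\frac{(mp_g-K_g)_+^2}{mp_g},\quad\zeta_g=\frac{(Y_g-ma_g)_+^2}{Y_g}.$$
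Both $\xi_g$ and $\zeta_g$ are at most $m$. Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4), so $P(\xi_g>2x)\le e^{-x}$.

Under the reweighted law, $Y_g=1+Y'$, where $Y'$ is hypergeometric with mean at most $ma_g$. Thus $P(Y'\ge y)\le\exp(-(y-ma_g)^2/(2y))$ for $y\ge ma_g$. The function $y\mapsto(y-ma_g)_+^2/y$ is nondecreasing and 1-Lipschitz. It follows that $P^+(\zeta_g>1+2x)\le e^{-x}$.

For either variable, the expected excess over $1+2\ln n$ is therefore at most $2/n$. By Equation 4 and $w_g\le1$, each of $\sum_g\mathbf E[w_g\xi_g]$ and $\sum_g\mathbf E^+[w_g\zeta_g]$ is at most
$$\min\{mW,\ (1+2\ln n)W+2\}\le7WM/m .$$
Put $A=M/\alpha^2$. The right-hand side of Equation 5 is then at most $CA/N^2$, and Lemma 1 gives, for every $S$,
$$\Big\|\frac1N\sum_iQ(S^{-i})-Q(S)\Big\|_1\le\frac{CA}{N^2},\qquad\frac1N\sum_i\|Q(S^{-i})-Q(S)\|_1^2\le\frac{CA}{N^2}. \tag{6}$$

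**Step 4: Averaging over samples.** The theorem is trivial for $N\le10A$. Otherwise, Equation 6 holds at all sample sizes from $N-1$ on.

Let $\bar Q_N=\mathbf E\,Q(S)$ for samples of size $N$. The first inequality in Equation 6 gives $\|\bar Q_N-\bar Q_{N+1}\|_1\le CA/(N+1)^2$. As $N\to\infty$, the hypergeometric laws converge almost surely to the binomial laws with parameters $\theta_g$, so $\bar Q_N\to q(\theta)$. Summation proves the first part of Equation 1.

By exchangeability, $\mathbf E\,\hat{\mathcal E}(S)=\mathbf E\sum_hQ_h(S)z_{Nh}$. Replacing $Q(S)$ by $Q(S^{-N})$ changes this by at most $C\sqrt A/N$ and turns it into $\sum_h\bar Q_{N-1,h}\theta_h$. The bias of $\hat{\mathcal E}$ is thus at most $CA/N$, and so is its square, since $A<N$.

Finally, $|\hat{\mathcal E}(S)-\hat{\mathcal E}(S^{-i})|\le\|Q(S)-Q(S^{-i})\|_1+1/(N-1)$. The Efron–Stein inequality (Boucheron *et al.*, 2013, Theorem 3.1) and Equation 6 give
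$$\operatorname{Var}\hat{\mathcal E}(S)\le\sum_i\mathbf E\big(\hat{\mathcal E}(S)-\hat{\mathcal E}(S^{-i})\big)^2\le CA/N .$$
This proves the second part of Equation 1. ∎

## B Proof of Theorem 2

In this appendix, the counts are binomial, and all constants (including those in $O(\cdot)$) may depend on $\eta$. We write $\partial_g=\partial/\partial p_g$.

### B.1 Derivatives of the winning probabilities

**Lemma 2.** *Let $p\in[\frac\eta2,1-\frac\eta2]^H$, $L=\ln(n/q_h(p))$, and $R=\min\{m,\sqrt{mL}\}$. For $1\le j\le4$,*
$$\sum_{g_1,\dots,g_j}|\partial_{g_1}\cdots\partial_{g_j}q_h(p)|\le CR^jq_h(p).$$

**Proof.** Write a score as $t=k+u$ with $k=\lfloor t\rfloor$. Note that $R\ge\sqrt{m\ln2}$. We have $\partial_g\ln f_g=(k-mp_g)/(p_g(1-p_g))$, and the higher derivatives of $\ln f_g$ are $O(m)$. Hence
$$|\partial_g^jf_g|\le C\big(|k-mp_g|+\sqrt m\big)^jf_g. \tag{7}$$
By independence and the Cauchy–Schwarz inequality, every fixed event $\mathcal A$ about the scores satisfies
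$$|\partial_{g_1}\cdots\partial_{g_j}P(\mathcal A)|\le Cm^{j/2}\sqrt{P(\mathcal A)}. \tag{8}$$

*Irregular scores.* Call $t$ *regular* if $|k-mp_h|\le2R$ and $k\le mp_g+2R$ for all $g$. We keep this set fixed when differentiating. If $R=m$, all scores are regular.

Otherwise, suppose that $h$ wins with an irregular score. Then either $|K_h-mp_h|>2R$, or $K_g>mp_g+2R$ for a fixed $g$ with least $p_g$. By Hoeffding's inequality, this has probability at most $3e^{-8L}$. By Equation 8, the $n^j$ derivatives of this part of $q_h$ sum to at most $Cn^jm^{j/2}(q_h/n)^4\le CR^jq_h$.

*Regular scores.* The remaining part of $q_h$ is the integral of $w=f_h\prod_{g\ne h}G_g$ over regular $t$. At such $t$, call $g$ *near* if $|k-mp_g|\le2R$, and *far* otherwise. The hypothesis $h$ is near. A far $g$ has $mp_g>k+2R$, so that $R<m$ and $1-G_g(t)\le e^{-8L}\le n^{-8}$. Equation 8 then gives $|\partial_g^jG_g|\le CR^jG_g/n$.

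For any $g$, differentiating the binomial tail gives
$$\psi_g(t):=\partial_gG_g(t)=f_g(t)\Big(\frac{(1-u)k}{p_g}+\frac{u(m-k)}{1-p_g}\Big). \tag{9}$$
Put $y_g=\psi_g/(RG_g)$. For near $g$, Equations 7 and 9 give $|\partial_g^jG_g|\le CR^{j-1}\psi_g=CR^jy_gG_g$. Let $Y(t)$ be the sum of $y_g(t)$ over near $g\ne h$. By the product rule,
$$\sum_{g_1,\dots,g_j}|\partial_{g_1}\cdots\partial_{g_j}w|\le CR^j(1+Y)^4w .$$
It remains to show that
$$\int_{\text{regular}}(1+Y)^4w\,dt\le Cq_h. \tag{10}$$

*A shift of the score.* The idea is that, where $Y$ is large, a slightly smaller score would win far more often. Let $v(t)=(1-u)k+u(m-k)\le m$. The variable $\sigma(t)=\int_1^tds/v(s)$ maps $(0,m+1)$ increasingly onto $\mathbb R$. In this variable, the score of $g$ has density $f_gv$, which by Equation 9 lies between $c\psi_g$ and $C\psi_g$.

The function $\psi_g$ is positive, continuous and piecewise linear in $t$, with $d\psi_g/dt=-\partial_gf_g$. Therefore
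$$\Big|\frac{d\ln\psi_g}{d\sigma}\Big|\le C|k-mp_g| .$$
Suppose that $g$ is near at $\sigma$. On $[\sigma-1/R,\sigma+1/R]$, the integer $k$ moves by at most $m/R+1\le CR$, so $\psi_g$ varies by a bounded factor. Each half of this interval thus has probability at least $c\psi_g(\sigma)/R$ under the score of $g$.

The right half shows that $y_g\le C$. The left half shows that
$$G_g(\sigma-1/R)\ge(1+cy_g)G_g(\sigma)\ge e^{c'y_g}G_g(\sigma).$$
Under the same shift, the density of $h$ changes by a bounded factor, and the $G_g$ of far hypotheses do not decrease. Hence $\tilde w=wv$, which is the density $w$ expressed in the new variable, satisfies
$$\tilde w(\sigma-1/R)\ge c\,e^{c'Y(\sigma)}\,\tilde w(\sigma)$$
at regular points. Since $\int\tilde w\,d\sigma=q_h$ and $(1+Y)^4\le Ce^{c'Y}$, Equation 10 follows. ∎

### B.2 An increasing approximation

Fix a smooth map $\chi:\mathbb R\to[\frac\eta2,1-\frac\eta2]$ that is the identity on $[\eta,1-\eta]$. Let $\varphi_h(p)=q_h(\chi(p))$, with $\chi$ applied to each coordinate. We will sample exactly from $\varphi(\theta)$ for every $D$. Define
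$$\nu=M/\ln n\le m,\qquad B_h(p)=\nu\ln\big(n/\varphi_h(p)\big).$$
A hypothesis with count zero wins with probability at least $1/n$, so $\varphi_h\ge(\eta/2)^m/n$. It follows that
$$M\le B_h\le Cm^2. \tag{11}$$
The radius of Lemma 2 at $\chi(p)$ satisfies $R^2\le B_h$, because either $\nu=m$ or $M=m^2$. By the chain rule, for $j\le4$ and $\|\xi_i\|_\infty\le1$,
$$|\nabla^j\varphi_h(p)[\xi_1,\dots,\xi_j]|\le CB_h^{j/2}\varphi_h. \tag{12}$$

Fix $h$ and drop the index. Let $\kappa$ be a sufficiently large constant, and let $N_0=\lceil\kappa^2M\rceil$. The constants below do not depend on $\kappa$. For a distribution $P$ of loss vectors with mean $p$, and for $t>0$, define
$$V(P)=\tfrac12\mathbf E_{z\sim P}\nabla^2\varphi(p)[z-p,z-p],\qquad x=\kappa tB(p),$$
$$\Phi_t(P)=(1+x)e^{-x}\varphi(p),\qquad\Theta_t(P)=e^{-x}V(P),\qquad F_t=\Phi_t-t\Theta_t .$$
The term $V$ corrects the bias of $\varphi$ on a sample of size $1/t$. The factor $(1+x)e^{-x}$ holds a hypothesis back until the sample size is of order $B$.

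Let $P_S$ be the empirical distribution of a sample $S$ of size $N$. Put $\Delta_{N_0}(S)=F_{1/N_0}(P_S)$ and, for $N>N_0$,
$$\Delta_N(S)=F_{1/N}(P_S)-\frac1N\sum_iF_{1/(N-1)}(P_{S^{-i}}).$$

**Lemma 3.** *For every sample, $0\le\Delta_{N_0}\le2\varphi$, and $0\le\Delta_N\le C\kappa^2\varphi B^2/N^3$ for $N>N_0$. Here $\varphi$ and $B$ are evaluated at the mean of $P_S$.*

**Proof.** By Equation 12, $|tV|\le Cx\varphi/\kappa\le x\varphi$. Hence $0\le F_t\le(1+2x)e^{-x}\varphi\le2\varphi$, which is the first claim.

For the second claim, let $t=1/(N-1)$, $t'=1/N$, $P=P_S$ and $P_i=P_{S^{-i}}$. Then $P_i=P+t(P-\delta_{z_i})$, where $\delta_{z_i}$ is the point mass at $z_i$. The directions $P-\delta_{z_i}$ average to zero. With all quantities evaluated at $P$, put
$$x=\kappa tB,\qquad x'=\kappa t'B,\qquad\gamma=\kappa t\nu,\qquad\omega=e^{-x}\varphi B^2t^3 .$$

Since $t\le1/(\kappa^2M)$ and $M\ge m\ln2$, Equations 11 and 12 have the following consequences for large $\kappa$. We have $\gamma\le1$, $x-x'\le1$ and $x'\ge x/2$. Moreover, $\ln\varphi$ changes by at most $Cmt\le\frac14$ along each segment from $P$ to $P_i$. So $\varphi$, $B$ and $e^{-x}=(\varphi/n)^\gamma$ change by at most a factor of two there, and Taylor remainders may be bounded in terms of their values at $P$.

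*(i) Changing $t$ in $\Phi$.* We have $\Phi_{t'}(P)-\Phi_t(P)=\varphi\int_{x'}^xye^{-y}dy$ and $x(x-x')=\kappa^2B^2t^2t'$. Therefore
$$\tfrac14\kappa^2\omega\le\Phi_{t'}(P)-\Phi_t(P)\le3\kappa^2\omega. \tag{13}$$

*(ii) Changing the sample in $\Phi$.* Since $x=\gamma\ln(n/\varphi)$, we can write $\Phi_t=\Psi(\varphi)$ for a function of one variable. Its derivatives are
$$\Psi'=e^{-x}\big(1+(1+\gamma)x\big),\qquad\varphi\Psi''=\gamma e^{-x}\big((1+\gamma)x-\gamma\big).$$
As $\gamma\le2x$, this gives $\Psi'=e^{-x}+O(xe^{-x})$ and $\varphi\Psi''=O(xe^{-x})$.

Let $\varphi_i$ be the value of $\varphi$ at the mean of $P_i$. By Equation 12, $(\varphi_i-\varphi)^2=O(\varphi^2Bt^2)$. The average of $\varphi_i-\varphi$ is $O(\varphi Bt^2)$, and more precisely it equals $t^2V+O(\varphi B^{3/2}t^3)$. Since $xe^{-x}\varphi Bt^2=\kappa\omega$, Taylor's formula for $\Psi$ yields
$$\frac1N\sum_i\Phi_t(P_i)-\Phi_t(P)=t^2e^{-x}V+O(\kappa\omega). \tag{14}$$

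*(iii) The correction term.* Consider the path $P+s(P-\delta_{z_i})$ for $0\le s\le t$. For $j\le2$, Equation 12 shows that the $j$th derivative of $V$ along this path is $O(\varphi B^{1+j/2})$. The $j$th derivative of $(\varphi/n)^\gamma$ is $O(e^{-x}B^{j/2})$. So the second derivative of $\Theta_t$ is $O(e^{-x}\varphi B^2)$.

The first derivatives at $s=0$ average to zero. Hence $\frac tN\sum_i\Theta_t(P_i)=te^{-x}V+O(\omega)$. Now use $V=O(\varphi B)$, $t-t'=t^2+O(t^3)$ and $e^{-x'}-e^{-x}=O(e^{-x}\kappa Bt^2)$ to obtain
$$\frac tN\sum_i\Theta_t(P_i)-t'\Theta_{t'}(P)=t^2e^{-x}V+O(\kappa\omega). \tag{15}$$

The increment $\Delta_N$ is the difference in Equation 13, minus that in Equation 14, plus that in Equation 15. The terms $t^2e^{-x}V$ cancel. For large $\kappa$, the term of order $\kappa^2\omega$ dominates the errors $O(\kappa\omega)$, so $0\le\Delta_N\le4\kappa^2\omega$. ∎

### B.3 The learner

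We restore the index $h$. We have $\ln(n/\varphi_h)\le2\ln n+\ln_+(1/(n\varphi_h))$ and $\varphi_h\ln_+^2(1/(n\varphi_h))\le1/n$. Thus $\sum_h\varphi_hB_h^2\le CM^2$. By Lemma 3, for large $\kappa$,
$$\sum_h\Delta_{N_0,h}(S)\le2,\qquad\sum_h\Delta_{N,h}(S)\le N_0^2/N^3\quad(N>N_0). \tag{16}$$
The expectations of the increments telescope. As $t\to0$, $F_{t,h}$ tends uniformly to $\varphi_h$, so the law of large numbers gives
$$\sum_{N\ge N_0}\mathbf E\,\Delta_{N,h}(S)=\lim_{N\to\infty}\mathbf E\,F_{1/N,h}(P_S)=\varphi_h(\theta). \tag{17}$$

Let $\rho_{N_0}=\frac12$ and $\rho_N=N_0^2/(4N^3)$ for $N>N_0$. These numbers sum to at most $\frac58$.

**Algorithm Exact.**

1. Choose $N$ with probability $\rho_N$. With the remaining probability, start a new round.
2. Draw a fresh sample $S$ of size $N$.
3. Return $h$ with probability $\Delta_{N,h}(S)/(4\rho_N)$. With the remaining probability, start a new round.

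Step 3 is well defined by Lemma 3 and Equation 16. By Equation 17, each round returns $h$ with probability $\varphi_h(\theta)/4$. The output therefore has distribution $\varphi(\theta)$, which equals $q(\theta)$ when $\theta\in[\eta,1-\eta]^H$.

The expected number of rounds is four, and a round uses $\sum_NN\rho_N\le\frac34N_0$ examples on average. By Wald's identity, $\mathbf E\,T\le3N_0\le C_\eta M$. ∎

## C Proof of Theorem 3

We use the following standard inequality (Kaufmann *et al.*, 2016, Lemma 1, combined with Pinsker's inequality). If a procedure stops almost surely under two mutually absolutely continuous distributions $D$ and $D'$, then every event $\mathcal A$ determined by its output satisfies
$$\mathbf E_D[T]\;\mathrm{KL}(D\|D')\ge2\big(P_D(\mathcal A)-P_{D'}(\mathcal A)\big)^2. \tag{18}$$

**(a)** Let $r=\min\{m,\lceil\log_{11}n\rceil\}$ and $\gamma=1/(4\sqrt{mr})$. Put all mass on one instance $x_0$. Let its label be 1 with probability $\frac12+\gamma$ under $D$, and with probability $\frac12-\gamma$ under $D'$. By symmetry of the model, half of the hypotheses are *good*, with error $\frac12-\gamma$, and half are *bad*, with error $\frac12+\gamma$. The two distributions exchange these halves.

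Let $f_0,G_0$ describe a good score and $f_1,G_1$ a bad one. The ratio
$$\frac{f_1(t)}{f_0(t)}=\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^{2k-m},\qquad k=\lfloor t\rfloor,$$
is nondecreasing, so $G_1/G_0\ge\max\{1,f_1/f_0\}$. Given a winning score $t$, the odds of a bad winner are $f_1G_0/(f_0G_1)$. These odds are thus at most 1, and they are at most $e^{-4\gamma a}$ if $m-2k\ge a\geq0$. Writing $K^*$ for the least count, we obtain
$$q(\text{good})-q(\text{bad})\ge\tfrac12\big(1-e^{-4\gamma a}\big)\,P(m-2K^*\ge a). \tag{19}$$

Take $a=\sqrt{mr/8}$. By the Paley–Zygmund inequality and symmetry, a sum of $s$ fair signs is at least $\sqrt s/2$ with probability at least $3/32>1/11$. Split $m$ signs into $r$ blocks, each of size at least $m/(2r)$. Their total is then at least $a$ with probability at least $11^{-r}\ge1/(11n)$.

Each of the $n/2$ good hypotheses has $m-2K_h\ge a$ with at least this probability. Hence $P(m-2K^*\ge a)\ge1-e^{-1/22}$. Since $4\gamma a=8^{-1/2}$, the right-hand side of Equation 19 exceeds $1/200$, and $q(\text{good})>\frac12+\frac1{400}$.

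Under either condition of the theorem, the learner returns a good hypothesis with probability at least $\frac12+\frac1{800}$. The chance that its output predicts label 1 at $x_0$ therefore differs by at least $1/400$ between $D$ and $D'$. As $\mathrm{KL}(D\|D')=\mathrm{KL}(D'\|D)\le22\gamma^2$, Equation 18 gives $\mathbf E\,T\ge cmr\ge c'M$ under both.

**(b)** Take two equally likely instances, and let the label be 1 with probability $p$, independently of the instance. Let $w=\frac14(\frac23)^m$. Choose a symmetric model in which a fraction $w$ of the hypotheses predicts 0 on both instances, a fraction $w$ predicts 1 on both, and the rest predict different labels on the two. Hypotheses of the same type are made distinct on further instances of probability zero. The three types have error rates $p$, $1-p$ and $\frac12$.

Let $n\to\infty$ with these fractions and $m$ fixed. The law of large numbers, applied to the number of hypotheses of each type with count zero, shows that $\mathcal E(\theta)$ tends to
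$$\frac12-\Big(\frac12-p\Big)\frac{u-u'}{1-2w+u+u'},\qquad u=w(2-2p)^m,\quad u'=w(2p)^m .$$
This expression is strictly increasing in $p$ on $(0,\frac12)$.

Compare $p=\frac14$ with $p=\frac14-\frac1{8m}$. As $m\to\infty$, both $u'$ and $w$ tend to zero, while $u$ tends to $\frac14$ and $\frac14e^{1/6}$, respectively. The difference between the two values is thus positive for each $m$ and has a positive limit. Hence there is an absolute $c_1>0$ such that, for each $m$ and sufficiently large $n$, the two predictions differ by at least $c_1$.

Suppose that an estimator has mean squared error at most $c_1^2/16$. By Markov's inequality, comparing it with the midpoint of the two predictions identifies the distribution with probability at least $\frac34$. The two distributions have divergence $O(m^{-2})$, so Equation 18 gives $\mathbf E\,T\ge cm^2$. ∎
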